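# A Short Proof of the Guarantees for Sequentially Auditing Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** González, Dulce Rubio, Ramdas and Ribero showed that their sequential privacy auditor controls Type I error, accumulates evidence exponentially fast under the alternative, and stops quickly in expectation. We give a short, self-contained proof of this theorem for the same algorithm and tuning. The proof shows that, on every data sequence, the auditor's log-wealth stays above a fixed random walk minus a constant. The lower bound on growth then follows from the law of large numbers, and the stopping-time bound from Wald's identity. We use no concentration inequality and import no regret theorem.

## 1 Introduction

A mechanism advertised as differentially private (DP) can fail to be so, through a mistake in its analysis or its code. An auditor looks for such failures by comparing outputs on two neighboring datasets. Since outputs may be expensive, the auditor should stop as soon as the evidence suffices.

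González et al. [1] designed such an auditor using the Maximum Mean Discrepancy (MMD). It bets against the privacy claim, learning what to bet on by Online Gradient Ascent (OGA) and how much to bet by Online Newton Step (ONS). Their main result [1, Theorem 3.3] establishes its validity, growth rate and expected sample size.

Their proof compares the auditor with a bet chosen in hindsight. This bet is a ratio of random sums, and its analysis needs the empirical payoff to be positive. Bounding the expected sample size therefore involves splitting into good and bad events at each time, applying Bernstein's inequality, and estimating two implicitly defined burn-in times.

In this paper we compare with one deterministic bet and replace the costs of learning by their tangent lines. The resulting bound is linear in the payoffs and in time, so we can evaluate it at a stopping time and take expectations. Our contributions are:

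- We prove all parts of [1, Theorem 3.3], with explicit constants. Both quantitative claims under the alternative follow from one deterministic inequality (Lemma 3.4).
- We derive that inequality from scratch, using one telescoping sum for both OGA and ONS.
- We verify that the growth rate exists as a limit, as stated in [1]. The argument there bounds only the lower limit.

**Related work.** The OGA–ONS test and its analysis by concentration originate with Shekhar and Ramdas [2, 3]. Zhao [4] gives a modular treatment of one-sided versions. The telescoping sum is the classical one of Zinkevich [5] and Hazan, Agarwal and Kale [6]; see also [7]. Betting with ONS is due to Cutkosky and Orabona [8]. Bounding sample size through a random walk goes back to Wald [9], and Shekhar [10] combines Wald's identity with a regret bound and a fixed comparator for a different test. Appendix C compares these arguments with ours.

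## 2 Preliminaries

**Notation.** Let $\mathcal H$ be a reproducing kernel Hilbert space whose kernel $K$ is measurable and satisfies $K(x,x)\le1$. Let $\mathcal B$ be its closed unit ball, and write $\Pi_C$ for projection onto a closed convex set $C$.

Fix a mechanism $\mathcal A$ and neighboring datasets $S\sim S'$. The pairs $(X_t,Y_t)$ are i.i.d. from $\mathcal A(S)\times\mathcal A(S')$ and generate the filtration $(\mathcal F_t)$. Set
$$d_t=K(X_t,\cdot)-K(Y_t,\cdot),$$
so that $\|d_t\|\le2$ and $\langle f,d_t\rangle=f(X_t)-f(Y_t)$.

**Definition 2.1 (Approximate DP).** $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for all neighbors $D\sim D'$ and all events $E$.

**Definition 2.2 (MMD [11]).** Let $\mu\in\mathcal H$ represent the bounded linear functional $f\mapsto\mathbb E\langle f,d_1\rangle$. Then
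$$\mathrm{MMD}(\mathcal A(S),\mathcal A(S'))=\max_{f\in\mathcal B}\langle f,\mu\rangle=\|\mu\|.$$
A maximizer $f^*$ is called a witness. If $\mu\ne0$, then $f^*=\mu/\|\mu\|$.

We use three textbook facts [9, 12, 13].

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.
- **Strong law.** If $(\xi_t)$ is adapted and uniformly bounded, then $\sum_{i\le t}(\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}])=o(t)$ almost surely.
- **Wald's identity.** If $\xi_t=h(X_t,Y_t)$ for a bounded measurable $h$, and $N$ is a bounded stopping time, then $\mathbb E\sum_{i\le N}\xi_i=\mathbb E[N]\,\mathbb E[\xi_1]$.

## 3 Sequential Auditing

This section states the results, with theorems numbered as in [1]. The main theorem is Theorem 3.3. Its proof, in Appendix A, does not use Theorems 3.1 and 3.2, which we include with short proofs for context.

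### 3.1 Problem statement

For $\varepsilon\ge0$ and $\delta\in[0,1]$, let
$$\tau=\sqrt2\left(1-\frac{2(1-\delta)}{1+e^\varepsilon}\right)\in[0,\sqrt2].$$

**Theorem 3.1 ([1]).** *If $0\le K\le1$ and $\mathcal A$ is $(\varepsilon,\delta)$-DP, then $\|\mu\|\le\tau$.*

With $\Delta=\|\mu\|-\tau$, the auditor therefore tests
$$H_0:\ \Delta\le0\qquad\text{against}\qquad H_1:\ \Delta>0$$
at a level $\alpha\in(0,1)$.

The auditor of [1] places bets $\lambda\in[0,b]$, where $b=1/(4+2\tau)\le1/4$. We write $\lambda=b\theta$ and absorb $b$ into the payoff:
$$z_t(f)=b\,(\langle f,d_t\rangle-\tau)\in[-\tfrac12,\tfrac12],\qquad f\in\mathcal B.$$
The witness payoffs $z_t^*=z_t(f^*)$ are i.i.d. with mean
$$m=b\Delta=\frac{\Delta}{4+2\tau}.$$
Under $H_1$ we have $0<\Delta/7\le m\le1/2$.

### 3.2 An oracle test

An auditor who knows $f^*$ and always bets $\theta$ has wealth $\mathcal K_t^*(\theta)=\prod_{i\le t}(1+\theta z_i^*)$. A good choice is the mean payoff itself, $\theta=m$.

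**Theorem 3.2 ([1], with an explicit bet).**

1. *Under $H_0$, $\mathbb P[\sup_t\mathcal K_t^*(\theta)\ge1/\alpha]\le\alpha$ for each $\theta\in[0,2]$.*
2. *Under $H_1$, $\lim_{t\to\infty}t^{-1}\log\mathcal K_t^*(m)\ge3m^2/4$ almost surely.*

In the original units this bet is $\lambda^*=bm\le1/(8+4\tau)$, within the range required in [1].

### 3.3 The practical auditor

The following is Algorithm 1 of [1] in our units, with its subroutines written out. Appendix B.1 checks the correspondence.

> **Algorithm 1.** Start from $\mathcal K_0=1$, $f_1=0$, $\theta_1=0$. For $t=1,2,\dots$:
>
> 1. Observe $(X_t,Y_t)$. Set $z_t=z_t(f_t)$ and $\mathcal K_t=\mathcal K_{t-1}(1+\theta_tz_t)$.
> 2. (OGA) Set $s_t=\frac12\big(\sum_{i\le t}\|d_i\|^2\big)^{1/2}$ and $f_{t+1}=\Pi_{\mathcal B}(f_t+d_t/s_t)$. If $s_t=0$, keep $f_{t+1}=f_t$.
> 3. (ONS) Set $g_t=z_t/(1+\theta_tz_t)$, $a_t=64+\sum_{i\le t}g_i^2$ and $\theta_{t+1}=\Pi_{[0,1]}(\theta_t+8g_t/a_t)$.
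>
> Reject $H_0$ at $\mathcal T=\inf\{t\ge1:\mathcal K_t\ge1/\alpha\}$.

The recursions define $\mathcal K_t$ for all $t$, including $t>\mathcal T$.

**Theorem 3.3 (Main theorem of [1], with explicit constants).**

1. *Under $H_0$, $\mathbb P(\mathcal T<\infty)\le\alpha$.*
2. *Under $H_1$:*

   *(i) almost surely, $\lim_{t\to\infty}t^{-1}\log\mathcal K_t$ exists and is at least $m^2/2\ge\Delta^2/98$;*

   *(ii) the expected stopping time satisfies*
$$\mathbb E[\mathcal T]\le\frac2{m^2}\log\frac5{\alpha m^8}\le\frac{98}{\Delta^2}\left(\log\frac5\alpha+8\log\frac7\Delta\right).$$

Item (ii) gives the bound stated in [1],
$$\mathbb E[\mathcal T]=O\!\left(\frac{\log(1/\Delta)}\Delta+\frac{\log(1/(\alpha\Delta^2))}{\Delta^2}\right),$$
and the second term alone suffices. As usual, logarithms inside $O(\cdot)$ are read as at least $1$. This convention matters only if $\Delta>1$ or $\alpha>1/2$.

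### 3.4 A random walk below the log-wealth

Both bounds under $H_1$ come from the following statement, which involves no probability.

**Lemma 3.4.** *For every data sequence, every $f\in\mathcal B$, every $\theta\in(0,1/2]$ and every $t\ge0$,*
$$\log\mathcal K_t\ \ge\ \sum_{i\le t}\Big(\theta z_i(f)-\frac{\theta^2}2\Big)-\log\frac e{\theta^8}.$$

For $f=f^*$ and $\theta=m$, the sum is a random walk with drift $m^2/2$. The auditor must reject by the time this walk reaches height $\log(e/(\alpha m^8))$. Up to overshoot, the bound in (ii) is this height divided by the drift.

## 4 Discussion

The sum in Lemma 3.4 is the log-likelihood ratio of $\mathcal N(\theta,1)$ to $\mathcal N(0,1)$, evaluated at the payoffs $z_i(f)$. Thus, up to the factor $\theta^8/e$, the auditor dominates Wald's Gaussian test statistic for every $f$ and $\theta$ in the lemma simultaneously.

We have not optimized constants. Like the statement in [1], our bounds use only the range of the payoffs, whereas those in [2, 3] also adapt to their variance.

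## A Proofs in Section 3

### A.1 Proof of Lemma 3.4

We begin with two elementary inequalities. Since $r-\log(1+r)=r^2\int_0^1\frac{x\,dx}{1+xr}$, we have
$$r-r^2\le\log(1+r)\le r-\frac{r^2}4\qquad\text{for }r\in[-\tfrac12,1].\tag{1}$$

Next, consider any iteration $w_{i+1}=\Pi_C(w_i+v_i/c_i)$ with $c_i>0$, and fix $u\in C$ and $c_0\ge0$. Projection does not increase the distance to $u$, so expanding $\|u-w_i-v_i/c_i\|^2$ gives
$$2\langle v_i,u-w_i\rangle\le c_i\|u-w_i\|^2-c_i\|u-w_{i+1}\|^2+\|v_i\|^2/c_i.$$
Summing and dropping the term $-c_t\|u-w_{t+1}\|^2$ yields
$$2\sum_{i\le t}\langle v_i,u-w_i\rangle\le c_0\|u-w_1\|^2+\sum_{i\le t}\Big[(c_i-c_{i-1})\|u-w_i\|^2+\frac{\|v_i\|^2}{c_i}\Big].\tag{2}$$
Both updates in Algorithm 1 have this form.

*Step 1: the witness.* Apply (2) with $(w_i,v_i,c_i,u)=(f_i,d_i,s_i,f)$ and $s_0=0$. Initial rounds with $s_i=0$ have $d_i=0$ and can be skipped. We have $\|f-f_i\|^2\le4$ and
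$$\|d_i\|^2/s_i=4(s_i^2-s_{i-1}^2)/s_i\le8(s_i-s_{i-1}).$$
So the right side of (2) is at most $12s_t\le12\sqrt t$. Multiplying by $b/2\le1/8$,
$$\sum_{i\le t}\big(z_i(f)-z_i\big)\le\tfrac32\sqrt t.\tag{3}$$

*Step 2: the bet.* For any $\theta\in[0,1]$, let $r_i=(\theta-\theta_i)g_i$. Then
$$1+r_i=\frac{1+\theta z_i}{1+\theta_iz_i}\in[\tfrac12,2],$$
because numerator and denominator lie both in $[\frac12,1]$ or both in $[1,\frac32]$. Use (1), and then (2) with $(w_i,v_i,c_i,u)=(\theta_i,g_i,a_i/8,\theta)$ and $a_0=64$:
$$\sum_{i\le t}\log(1+r_i)\le\sum_{i\le t}\Big(r_i-\frac{r_i^2}{16}\Big)\le4\theta^2+4\sum_{i\le t}\frac{g_i^2}{a_i}.$$
Since $g_i^2/a_i=1-a_{i-1}/a_i\le\log(a_i/a_{i-1})$ and $|g_i|\le1$, this gives
$$\log\mathcal K_t\ge\sum_{i\le t}\log(1+\theta z_i)-4\theta^2-4\log\Big(1+\frac t{64}\Big).\tag{4}$$

*Step 3: tangent lines.* Now let $\theta\in(0,\frac12]$. By (1), $\log(1+\theta z_i)\ge\theta z_i-\theta^2/4$. Combining this with (3) and (4),
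$$\log\mathcal K_t\ge\theta\sum_{i\le t}z_i(f)-\frac{\theta^2t}4-\frac32\theta\sqrt t-4\theta^2-4\log\Big(1+\frac t{64}\Big).$$
From $(\theta\sqrt t-4)^2\ge0$, and from $\log x\le x-1$ at $x=\theta^2(1+t/64)$, we get
$$\frac32\theta\sqrt t\le\frac{3\theta^2t}{16}+3,\qquad4\log\Big(1+\frac t{64}\Big)\le\frac{\theta^2t}{16}+8\log\frac1\theta+4\theta^2-4.$$
After substitution, the subtracted multiples of $\theta^2t$ total $\frac14+\frac3{16}+\frac1{16}=\frac12$. The subtracted constants total $8\log(1/\theta)+8\theta^2-1\le\log(e/\theta^8)$. ∎

### A.2 Proof of Theorem 3.3

*Part 1.* Both $f_t$ and $\theta_t$ are $\mathcal F_{t-1}$-measurable. Under $H_0$,
$$\mathbb E[z_t\mid\mathcal F_{t-1}]=b(\langle f_t,\mu\rangle-\tau)\le0.$$
As $\theta_t\ge0$ and $1+\theta_tz_t\in[\frac12,\frac32]$, the process $\mathcal K_t$ is a nonnegative supermartingale. Ville's inequality gives the claim.

*Part 2.* Let $W_t=\sum_{i\le t}(mz_i^*-m^2/2)$. Its increments are i.i.d. and bounded, with mean $m^2/2$. By Lemma 3.4,
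$$W_t\le\log\mathcal K_t+\log(e/m^8)\qquad\text{for all }t.\tag{5}$$

(i) Divide (5) by $t$. The strong law gives $\liminf_t t^{-1}\log\mathcal K_t\ge m^2/2$ almost surely. Section A.3 shows that this lower limit is a limit.

(ii) Let $N=\min\{\mathcal T,n\}$ for $n\ge1$. Since $\mathcal K_{N-1}<1/\alpha$, we have $\mathcal K_N\le3/(2\alpha)$. Wald's identity and (5) give
$$\frac{m^2}2\,\mathbb E[N]=\mathbb E[W_N]\le\log\frac{3e}{2\alpha m^8}\le\log\frac5{\alpha m^8}.$$
Let $n\to\infty$ and use monotone convergence. ∎

### A.3 Existence of the limit

This step is needed only to replace $\liminf$ by $\lim$ in (i). Let $G(\theta)=\mathbb E\log(1+\theta z_1^*)$, which is continuous on $[0,1]$. We show that under $H_1$, almost surely, $t^{-1}\log\mathcal K_t\to\max_{[0,1]}G$.

Since $\|f_i\|\le1=\|f^*\|$ and $\mu=\|\mu\|f^*$,
$$\|f^*-f_i\|^2\le2\langle f^*-f_i,f^*\rangle=\frac2{b\|\mu\|}\,\mathbb E[z_i^*-z_i\mid\mathcal F_{i-1}].$$
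By (3) and the strong law, $\sum_{i\le t}\|f^*-f_i\|^2=o(t)$ almost surely. Cauchy–Schwarz then gives $\sum_{i\le t}\|f^*-f_i\|=o(t)$.

For any predictable sequence $\vartheta_i\in[0,1]$, replacing $z_i$ by $z_i^*$ changes $\log(1+\vartheta_iz_i)$ by at most $2|z_i-z_i^*|\le\|f^*-f_i\|$. Using the strong law again,
$$\sum_{i\le t}\log(1+\vartheta_iz_i)=\sum_{i\le t}G(\vartheta_i)+o(t)\quad\text{almost surely}.$$
Taking $\vartheta_i=\theta_i$ gives $\log\mathcal K_t\le t\max G+o(t)$. Taking every $\vartheta_i$ equal to a maximizer of $G$ and applying (4) gives $\log\mathcal K_t\ge t\max G-o(t)$. ∎

### A.4 Proof of Theorem 3.2

*Part 1.* The factors $1+\theta z_i^*$ are independent and nonnegative, with mean $1+\theta m\le1$. Ville's inequality applies.

*Part 2.* By the strong law and (1), the limit equals $\mathbb E\log(1+mz_1^*)\ge m^2-m^2/4$. ∎

## B Technical Details

### B.1 Correspondence with the original algorithm

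The wealth factor in [1] is $1+\lambda_t(\langle f_t,d_t\rangle-\tau)$, which equals $1+\theta_tz_t$ when $\lambda_t=b\theta_t$. The OGA routine [1, Algorithm 4 and Theorem E.2] has gradient $d_t$ and step size $2/(\sum_{i\le t}\|d_i\|^2)^{1/2}=1/s_t$.

The ONS routine [1, Algorithm 3] uses the losses $\ell_t(\lambda)=-\log(1+\lambda z_t/b)$ and the updates
$$A_t=A_{t-1}+\ell_t'(\lambda_t)^2,\qquad\lambda_{t+1}=\Pi_{[0,b]}\Big(\lambda_t-\frac{\ell_t'(\lambda_t)}{\beta A_t}\Big).$$
Its parameters are $\beta=\frac12\min\{1/(4Lb),1\}$ and $A_0=1/(\beta b)^2$, with Lipschitz constant $L=4+2\tau=1/b$. Hence $\beta=1/8$, $\ell_t'(\lambda_t)=-g_t/b$ and $A_t=a_t/b^2$. Dividing the update for $\lambda_{t+1}$ by $b$ gives line 3 of Algorithm 1.

### B.2 Proof of Theorem 3.1

As in [1], we pass through the total variation bound of [14]. Let $P=\mathcal A(S)$ and $Q=\mathcal A(S')$. Write the Jordan decomposition $P-Q=\nu_+-\nu_-$. Both parts have mass $v=P(E)-Q(E)$, where $E$ is the positive set of a Hahn decomposition.

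Add the privacy inequalities $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E^c)\le e^\varepsilon P(E^c)+\delta$. This gives $1+v\le e^\varepsilon(1-v)+2\delta$, that is, $v\le\tau/\sqrt2$.

Now expand $\|\mu\|^2=\iint K\,d(\nu_+-\nu_-)\,d(\nu_+-\nu_-)$. Because $0\le K\le1$, the cross terms are nonpositive and the other two terms are each at most $v^2$. Thus $\|\mu\|^2\le2v^2\le\tau^2$. ∎

## C Detailed Comparison with Related Work

The table lists the steps of the proof in [1, Appendix B], which adapts [2], and what replaces each one.

| Task | Proof in [1] | This proof |
|---|---|---|
| Control OGA and ONS | Two cited regret theorems | Inequality (2), proved and used twice |
| Choose a comparator | A ratio of random sums depending on $t$ | The constant $m$ |
| Show it is admissible | Requires a nonnegative empirical payoff | $0<m\le1/2$ |
| Handle atypical samples | Event splitting and Bernstein's inequality | Not needed |
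| Estimate burn-in times | A lemma from [2] inverting $\log(t)/t$ | Two tangent lines |
| Bound $\mathbb E[\mathcal T]$ | Two series of tail probabilities | Wald's identity |

Zhao [4] proves a pathwise wealth bound for one-sided tests, taking both regret guarantees as inputs. That bound is quadratic in the positive part of an empirical gap, and it yields a lower limit for the growth rate. For the expected stopping time, [4] defers to the tail analysis of [2, 3]. The linear form of Lemma 3.4 makes that analysis unnecessary here.

The closest precedent for our stopping argument is Shekhar [10], who applies Wald's identity to a fixed comparator whose boundary includes a growing regret term. That argument first establishes a finite expected stopping time through Hoeffding's inequality. Our tangent lines make the boundary constant, so truncating at $n$ proves finiteness and the bound together. The truncation itself is standard; see, for example, [15].

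Waudby-Smith, Sandoval and Jordan [16] identify exact growth rates from sublinear regret when the payoffs are i.i.d. Ramdas [17] uses fixed comparators and the strong law for other learned two-sample tests. Section A.3 is in the same spirit, and uses the curvature of the unit ball to pass from the learned witness to $f^*$.
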